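# Pareto Sets Determine Generic Polynomial Multiobjective Programs up to Affine Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial multiobjective program has $d\ge2$ objectives and $c\ge0$ active constraints, all of degree at most $m\ge2$, in $q\ge d+c$ variables. Its Pareto set records objective values only. We prove that, for generic coefficients, any $(d-1)$-dimensional piece of this set determines the program. Every program with the same $(q,m,c)$ that attains the piece at nondegenerate critical points arises from an affine change of variables and linear operations with the constraints. Among generic programs, the piece also determines $q$, $m$, and $c$. Convexity is not required. For unconstrained strongly convex programs with $q\ge3$ or $m=2$, we also find all such programs of the same size that share a generic efficient set. We apply these results to the shape-preserving confidence regions that Liu, Hunter, Kong, and Pasupathy proposed for unconstrained stochastic convex quadratic programs. Their regions are conservative at every parameter value. We find the chi-square degrees of freedom that make them asymptotically exact at generic parameter values, and a resampling calibration that is asymptotically exact at every fixed parameter value.

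## 1 Introduction

We ask how much of a multiobjective program can be recovered from its solution. Fix $d\ge2$ and consider

$$
\text{minimize}\quad f(x)=(f_1(x),\dots,f_d(x))^\intercal\quad\text{s.t.}\quad g(x)=(g_1(x),\dots,g_c(x))^\intercal=0,\quad x\in\mathbb R^q. \tag{1}
$$

All components of $F:=(f,g)$ are real polynomials of degree at most $m\ge2$, and $p:=d+c\le q$. We call $(q,m,c)$ the *format* of $F$ and identify $F$ with its $N:=p\binom{q+m}{m}$ coefficients. A property is *generic* if it holds outside a proper algebraic subset of $\mathbb R^N$.

The *efficient set* $\mathcal E\subset\mathbb R^q$ consists of the nondominated feasible points. The *Pareto set* is $\mathcal P:=f(\mathcal E)\subset\mathbb R^d$. Two programs of the same format are *affinely equivalent* if

$$
\tilde f\circ\psi=f+Bg,\qquad \tilde g\circ\psi=Cg \tag{2}
$$

for an invertible real affine map $\psi$ and real matrices $B$ and $C$, with $C$ invertible. Without constraints, (2) says that $\tilde f\circ\psi=f$. Affinely equivalent programs have the same Pareto set. Our main result is a generic converse.

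### 1.1 Confidence regions that preserve shape

The question arises from the work of Liu, Hunter, Kong, and Pasupathy [22] on convex quadratic objectives estimated from data, as in least squares with several data sources. They form a confidence ellipsoid for the coefficients and report the efficient and Pareto sets of all programs in it. Each reported set therefore has a shape that the model can produce.

Such a region covers the true Pareto set when the ellipsoid contains *some* program with that Pareto set. Its coverage can thus be computed only after one knows which programs share a Pareto set. Theorem 5 of [22] asserts exact asymptotic coverage, but its proof equates this event with the smaller event that the ellipsoid contains the true program.

### 1.2 Questions answered and overview of main results

We address three questions.

(a) Which programs have a given Pareto set?

(b) Which programs have a given efficient set?

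(c) How must shape-preserving confidence regions be calibrated?

Theorem 1 answers (a). Let $F$ be generic, and take any $(d-1)$-dimensional piece of its Pareto set, however small. Every program of the same format that attains this piece at nondegenerate critical points is affinely equivalent to $F$. The second program need not be generic. If it is generic, its format need not be known either. For example, among generic bi-objective programs, one arc of a planar trade-off curve reveals the number of variables, the degree, and the number of active constraints, as well as the polynomials themselves up to (2). For generic unconstrained strongly convex programs, $N-q(q+1)+1$ general Pareto points already determine the program up to (2) within that class (Corollary 1).

Theorem 2 answers (b) among unconstrained strongly convex programs of one format, when $q\ge3$ or $m=2$. A generic efficient set determines the objectives up to relabeling, positive scaling, and additive constants. The exception is $m=d=2$, where we give the larger family explicitly.

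Theorem 3 answers (c) for unconstrained strongly convex programs with asymptotically normal coefficient estimators. At generic parameter values, the Pareto set requires $N-q(q+1)$ degrees of freedom. For two quadratic objectives this is $2q+2$, whereas [22] uses $(q+1)(q+2)$.

The proof of Theorem 1 has three stages. First, a degree count shows that the second program attains a Bézout bound, which prevents it from degenerating at infinity. Second, matching points with equal objective values gives a rational map of linear growth between the two complex critical sets, and normality forces this map to be affine. Third, the critical set satisfies too few equations of degree $m$ to leave any further freedom, except when $m=p=2$, which we treat directly.

### 1.3 Related literature

The forward problem of computing the Pareto set of a polynomial program is treated by Nie and Yang [24] and, through elimination, by van Rooij et al. [26]. Inverse multiobjective optimization [3, 5, 17] infers objectives or weights from observed *decisions*, and [5] gives examples of nonidentifiability. Toure et al. [25] show that bi-objective quadratic problems with proportional Hessians all have the same normalized Pareto set. We know of no earlier theorem that recovers a general polynomial program from its optimal objective values.

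The closest results are in algebraic geometry. D'Almeida [1] and Forsyth [14] recover a smooth surface in $\mathbb P^3$ from its silhouette, and Gallet et al. [16] allow ordinary singularities. Hoxhaj and Schicho [18] reconstruct maps of the projective plane from their branch curves. These problems belong to the setting of Chisini's conjecture [21], which concerns finite maps of surfaces. Local analytic results on maps determined by their discriminants appear in [8].

We borrow d'Almeida's idea of recovering the critical set through its linear normality. In our setting the map may have fibers of any dimension, the critical set is usually not a complete intersection, and the second program need not be generic.

The degree we use is the algebraic degree of Nie and Ranestad [23]. Determinantal methods for critical ideals appear in [13], and the generic injectivity and degree statements for $q=d=2$ are in [12]. Lemma 7 adapts the canonical-class argument that Faenzi and Fania [11] use for general determinantal varieties. The case $m=p=2$ of Theorem 1 is a form of the uniqueness of minimal realizations [20].

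On the statistical side, [19, 22] prove central limit theorems for efficient and Pareto sets. We use the tangent-cone limits of Chernoff [4] and Drton [6], and the rescaled bootstrap of Dümbgen [7].

### 1.4 Remarks on standing assumptions

**Genericity.** Some restriction is necessary. The objectives $(x_1^2+x_2^2,\ (x_1-1)^2+hx_2^2)$ have the same efficient and Pareto sets for all $h>0$, and different values of $h$ are inequivalent.

**Polynomial structure.** Smoothness alone gives no rigidity, since strongly convex objectives can be perturbed away from $\mathcal E$ without changing either set. We use one degree bound for all components of $F$.

**Inequality constraints.** Theorem 1 concerns critical values. It therefore applies to a piece of an inequality-constrained Pareto set on which the active set is fixed, with $g$ the active constraints. It says nothing about inactive constraints.

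**Pointwise asymptotics.** Coverage statements hold at a fixed true parameter. We do not claim uniformity in that parameter.

### 1.5 Notation, terminology, and useful results

A feasible point $x$ is *critical* if $\nabla(\lambda^\intercal F)(x)=0$ for some nonzero $\lambda=(s,\mu)\in\mathbb R^d\times\mathbb R^c$. It is *nondegenerate* if, for some such $\lambda$, the matrix

$$
\begin{bmatrix}\nabla^2(\lambda^\intercal F)(x)&\nabla g(x)\\ \nabla g(x)^\intercal&0\end{bmatrix} \tag{3}
$$

is invertible. Let $\mathcal V(F)$ and $\mathcal V^\circ(F)$ be the images under $f$ of the critical points and of the nondegenerate critical points. The Fritz John conditions give $\mathcal P\subset\mathcal V(F)$.

Let $\mathcal S\subset\mathbb R^d$ be the unit simplex. If $c=0$ and all objectives are strongly convex, then $\mathcal E=\{z_s:s\in\mathcal S\}$, where $z_s$ minimizes $s^\intercal f$ [9]. In this case $\mathcal P\subset\mathcal V^\circ(F)$. Efficient points are also nondegenerate for strongly convex objectives under convex inequality constraints with linearly independent active gradients.

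We use standard facts about semialgebraic sets [2]. In particular, the dimension of such a set equals the complex dimension of its Zariski closure. Projective spaces are complex unless stated otherwise. A tilde marks objects belonging to a second program $\tilde F$.

**Lemma 1** (maximal minors [10, Exercise 10.9 and Appendix A2.6]). *Let $R$ be a standard graded $\mathbb C$-algebra. Let $J$ be a $q\times p$ matrix of forms of one positive degree, with $p\le q$, and let $I_p(J)$ be its ideal of maximal minors. Every minimal prime of $I_p(J)$ has height at most $q-p+1$.*

*Suppose that $R$ is Cohen–Macaulay and $I_p(J)$ has height $q-p+1$. Then $R/I_p(J)$ is Cohen–Macaulay, and $M:=\operatorname{coker}(J^\intercal:R^q\to R^p)$ is a maximal Cohen–Macaulay module over it. If also $q>p$, then, up to a shift of grading,*
$$\operatorname{Ext}^{q-p+1}_R(R/I_p(J),R)\cong\operatorname{Sym}^{q-p}M.$$

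**Lemma 2** (Bézout inequality [15, Example 8.4.2]). *For an intersection of subvarieties of projective space, the sum of the degrees of all irreducible components is at most the product of the degrees of the subvarieties.*

**Lemma 3** (tangent cones [6, Section 3]). *Let $K$ be the tangent cone of a semialgebraic set $\mathcal F$ at $\theta\in\mathcal F$. In any norm, $\epsilon^{-1}\operatorname{dist}(\theta+\epsilon u,\mathcal F)\to\operatorname{dist}(u,K)$ as $\epsilon\downarrow0$, locally uniformly in $u$.*

Moreover, $\dim K\le\dim\mathcal F$, because $K\times\{0\}$ lies in the frontier of the semialgebraic set $\{(u,\epsilon):\epsilon>0,\ \theta+\epsilon u\in\mathcal F\}$.

## 2 Critical sets and their images

We first embed the efficient and Pareto sets in complex varieties. We then describe these varieties for generic programs. Finally, we show that any program with enough critical points inherits part of this structure.

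### 2.1 Parameterization with multipliers

Let $R:=\mathbb C[x_0,\dots,x_q]$, and let $F^{\mathsf h}$ be the homogenization of $F$ to degree $m$. Define the $q\times p$ matrix $J:=(\partial F^{\mathsf h}_k/\partial x_i)_{1\le i\le q,\,1\le k\le p}$ and the ideal $I:=(g^{\mathsf h})+I_p(J)$.

Let $X\subset\mathbb P^q$ be the scheme defined by $I$. Its affine part $\Sigma:=X\cap\{x_0\ne0\}$ is the complex critical set. Keeping the multipliers gives the scheme

$$
W:=\{([x_0:x],[\lambda])\in\mathbb P^q\times\mathbb P^{p-1}:\ J\lambda=0,\ g^{\mathsf h}=0\}. \tag{4}
$$

Three facts hold for every program.

**(F1)** Every component of $X$ has dimension at least $d-1$. If $\dim X=d-1$, then $g^{\mathsf h}$ is a regular sequence and $R/I$ is Cohen–Macaulay. Indeed, apply the height bound of Lemma 1 on each component of $\{g^{\mathsf h}=0\}$. This gives the first claim and shows that $\dim X=d-1$ forces all those components to have dimension $q-c$. Then apply Lemma 1 to $R/(g^{\mathsf h})$.

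**(F2)** The projection $W\to X$ is onto, and it is an isomorphism over the open set where $\operatorname{rank}J=p-1$. Where a $(p-1)$-minor is invertible, Cramer's rule solves for $[\lambda]$, and the remaining equations generate $I$.

**(F3)** Let $W^\circ$ be the open subset of $W$ where $x_0\ne0$ and (3) is invertible. There $s\ne0$, and (3) is the Jacobian of the equations (4) in $(x,\mu)$. Thus $W^\circ$ is smooth of dimension $d-1$, with $[s]$ as a local coordinate. Its irreducible components are open in $W$.

### 2.2 Regular programs

The following definition makes our genericity assumption explicit.

**Definition 1** (regular program). The program $F$ is *regular* if the following conditions hold.

- **(R1)** The schemes $W$ and $W\cap\{x_0=0\}$ are smooth of pure dimensions $d-1$ and $d-2$.
- **(R2)** The subset of $W$ where $\operatorname{rank}J\le p-2$ has dimension at most $d-2$.
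- **(R3)** No point of $X$ satisfies $x_0=0$ and $f^{\mathsf h}=0$.
- **(R4)** The points of $\Sigma$ that share their $f$-value with another point of $\Sigma$ form a set of dimension at most $d-2$.
- **(R5)** If $m=p=2$, a complex affine change of variables gives

$$
f_1=\sum_i x_i^2+b_1,\qquad f_2=\sum_i h_i(x_i-v_i)^2+b_2, \tag{5}
$$

with the $h_i$ distinct and nonzero and all $v_i\ne0$.

**Lemma 4.** *In every format, a generic program is regular.*

*Proof.* We work in $\mathbb C^N$. By Bertini's theorem, the leading forms of a generic $F$ have independent gradients at each of their nonzero common zeros. This gives (R3). The same statement for $g$ gives $W\subset U:=\{x_0\ne0\}\cup\{s\ne0\}$.

At each point of $U$, the $q+c$ equations (4) are independent linear conditions on $F$. If $x_0\ne0$, values and gradients can be prescribed freely. If $x_0=0$ and $s_k\ne0$, first prescribe $g^{\mathsf h}$ and then the gradient of the leading form of $f_k$.

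Hence the pairs $(F,w)\in\mathbb C^N\times U$ satisfying (4) form a vector bundle over $U$. Its total space is smooth and irreducible of dimension $N+d-1$, and its restriction to $x_0=0$ is smooth of dimension $N+d-2$. Generic smoothness of the projections to $\mathbb C^N$ gives (R1). The total space contains affine points with $\operatorname{rank}J=p-1$. The points of smaller rank therefore have dimension at most $N+d-2$, which gives (R2).

For (R4), fix $x\ne x'$ and $[\lambda],[\lambda']$, and impose

$$
\nabla(\lambda^\intercal F)(x)=0,\quad \nabla(\lambda'^\intercal F)(x')=0,\quad F(x)=F(x'),\quad g(x)=0.
$$

The last $c$ conditions are independent of the others, which are unaffected by adding constants to $F$. To count the others, change basis in $\mathbb C^p$.

If $[\lambda]\ne[\lambda']$, take $\lambda=e_1$ and $\lambda'=e_2$. Since $m\ge2$, the gradient of a polynomial at one point and its values at two points can be prescribed freely. The total rank is therefore $2q+p+c$. The solutions $(F,x,x',[\lambda],[\lambda'])$ have dimension
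$$N+2q+2(p-1)-(2q+p+c)=N+d-2.$$

If $[\lambda]=[\lambda']$, take both to be $e_1$. The two gradient equations have rank $2q$, and the other $p-1$ components contribute one condition each. The solutions have dimension at most
$$N+2q+(p-1)-(2q+p-1+c)\le N+d-2.$$

The fiber over a generic $F$ thus has dimension at most $d-2$, proving (R4). Finally, (R5) is the simultaneous diagonalization of a generic pair of quadratic forms. $\square$

Define

$$
\delta_0:=\binom q{p-1}(m-1)^{q-p+1},\qquad \delta:=m^c\delta_0.
$$

**Lemma 5** (structure of a regular program). *Let $F$ be regular.*

1. *The ring $R/I$ is a normal domain. The varieties $W$ and $X$ are irreducible of dimension $d-1$, $\Sigma$ is dense in $X$, and $\deg X=\delta$.*
2. *The set $\Delta:=f(\Sigma)\subset\mathbb C^d$ is an irreducible hypersurface of degree $m^{d-1}\delta$, and $f:\Sigma\to\Delta$ is birational.*
3. *Suppose that a rational function $u$ on $\Sigma$ satisfies $|u(x)|\le C(1+\|x\|)^\kappa$ on a dense Zariski open set, where $0\le\kappa\le1$. Then $u$ is the restriction of an affine function. If $\kappa<1$, it is constant.*

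*Proof.* Over a point where $\operatorname{rank}J\le p-2$, the fiber of $W\to X$ has positive dimension. By (R2), these points form a subset of $X$ of dimension at most $d-3$. Elsewhere $X$ is smooth of dimension $d-1$, by (R1) and (F2).

By (F1), $R/I$ is Cohen–Macaulay of dimension $d\ge2$. It is regular in codimension one, so it is normal by Serre's criterion. Its spectrum is a cone, hence connected, so it is a domain. Conditions (R1) and (R2) now show that $\Sigma$ is dense and that $W$ is irreducible and birational to $X$.

Let $\eta_1,\eta_2$ be the hyperplane classes of $\mathbb P^q\times\mathbb P^{p-1}$. Then
$$\deg X=\eta_1^{d-1}(m\eta_1)^c\big((m-1)\eta_1+\eta_2\big)^q=\delta.$$

For Part 2, (R3) makes $[x_0^m:f^{\mathsf h}]$ a morphism from $X$ to $\mathbb P^d$. It pulls $\mathcal O(1)$ back to $\mathcal O(m)$, so it is finite. By (R4), it is birational onto its image. The image therefore has degree $m^{d-1}\delta$, and its affine part is $\Delta$.

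For Part 3, consider the rational function $u^{\mathsf h}:=x_0u(x/x_0)$ on the cone over $X$. On a dense open set,
$$|u^{\mathsf h}|\le C|x_0|^{1-\kappa}(|x_0|+\|x\|)^\kappa.$$
Thus $u^{\mathsf h}$ has no pole along any divisor, and normality puts it in $R/I$. It is homogeneous of degree one, so it is a linear form.

If $\kappa<1$, this form vanishes on $X\cap\{x_0=0\}$. By (R1) and (F2), $x_0$ vanishes to order one along each component of that divisor. Hence $u=u^{\mathsf h}/x_0$ has no poles on the normal projective variety $X$, and is constant. $\square$

### 2.3 Programs that attain the Bézout bound

The next lemma lets us compare a regular program with one that is not assumed to be regular.

**Lemma 6** (attaining the bound). *Let $F$ be any program, and let $W_0$ be an irreducible component of $W^\circ$. Let $u_1,\dots,u_{d-1}\in R$ be forms of degree $\ell\ge1$. Suppose that they have finitely many common zeros on $W_0$, and at least $\ell^{d-1}\delta$ of them. Then:*

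1. *they have exactly $\ell^{d-1}\delta$ common zeros on $W$, all in $W_0$;*
2. *$I$ is prime, $\dim X=d-1$, and the projection of $W_0$ is dense in $X$.*

*Proof.* Let $Y_i$ be the irreducible components of $\{u=0,\ g^{\mathsf h}=0\}\subset\mathbb P^q$. Each has dimension at least $q-p+1$, and Lemma 2 gives $\sum_i\deg Y_i\le\ell^{d-1}m^c$.

Embed $\mathbb P^q\times\mathbb P^{p-1}$ by the forms of bidegree $(m-1,1)$. The equations $J\lambda=0$ become $q$ linear equations. Let $\Gamma_i$ be their zero set in $Y_i\times\mathbb P^{p-1}$, so that $\Gamma:=\bigcup_i\Gamma_i$ is the zero set of $u$ on $W$.

If $\dim Y_i>q-p+1$, then $\Gamma_i$ has no isolated points. If $\dim Y_i=q-p+1$, the embedded product has degree $\delta_0\deg Y_i$, so $\Gamma_i$ has at most that many irreducible components. The points of $\Gamma\cap W_0$ are isolated in $\Gamma$, because $W_0$ is open in $W$. Therefore

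$$
\ell^{d-1}\delta\le|\Gamma\cap W_0|\le\sum_{\dim Y_i=q-p+1}\#\{\text{components of }\Gamma_i\}\le\delta_0\sum_i\deg Y_i\le\ell^{d-1}\delta.
$$

Equality holds throughout. No $Y_i$ has larger dimension, and every component of every $\Gamma_i$ is a point of $W_0$. This proves Part 1.

Since $X\cap\{u=0\}$ is finite, $\dim X\le d-1$. By (F1), $R/I$ is Cohen–Macaulay and each component of $X$ has dimension $d-1$. Each component therefore meets $\{u=0\}$.

At a point of this intersection, $\ker J$ is a line, because $\Gamma$ is finite. By (F2) and Part 1, $X$ is locally isomorphic there to the smooth variety $W_0$. Hence the closure of the projection of $W_0$ is the only component of $X$, and $X$ is generically reduced. A Cohen–Macaulay ring has no embedded primes, so $I$ is prime. $\square$

## 3 Rigidity theorems

We treat the objective space in Subsection 3.1 and the decision space in Subsection 3.2.

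### 3.1 The Pareto set

**Theorem 1** (rigidity of the Pareto set). *Let $F$ and $\tilde F$ be programs of the form (1) with $d$ objectives, and let $F$ be regular. Suppose that one of the following holds.*

1. *$\tilde F$ has the same format as $F$, and $\mathcal V(F)\cap\mathcal V^\circ(\tilde F)$ has dimension $d-1$.*
2. *$\tilde F$ is regular in some format $(\tilde q,\tilde m,\tilde c)$, and $\mathcal V(F)\cap\mathcal V(\tilde F)$ has dimension $d-1$.*

*Then the formats agree, and the programs are affinely equivalent. In particular, two regular programs whose Pareto sets share a $(d-1)$-dimensional piece are affinely equivalent.*

*Proof.* In both cases, the common set is Zariski dense in the irreducible hypersurface $\Delta$.

*Step 1: structure of the second program.* We claim that

$$
\tilde I\text{ is prime},\qquad \tilde f:\tilde\Sigma\to\Delta\text{ is birational},\qquad \tilde F\text{ satisfies (R3)}. \tag{6}
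$$

In Case 2, this follows from Lemma 5.

In Case 1, some irreducible component $W_0$ of $\tilde W^\circ$ maps dominantly to $\Delta$ under $\tilde f$. Both have dimension $d-1$, so the general fiber has some finite cardinality $e\ge1$. Choose a general line in $\mathbb C^d$, with affine equations $L_1=\dots=L_{d-1}=0$. It meets $\Delta$ in $m^{d-1}\delta$ points, each with $e$ preimages in $W_0$.

Apply Lemma 6 to $\tilde F$ and the degree-$m$ forms $u_i=(L_i\circ\tilde f)^{\mathsf h}$. It gives $e=1$, shows that $\tilde I$ is prime, and shows that $W_0$ projects densely to $\tilde\Sigma$. Thus $\tilde f:\tilde\Sigma\to\Delta$ is birational. A point violating (R3) would give a common zero of the $u_i$ on $\tilde W$ with $x_0=0$, which Lemma 6 excludes. This proves (6).

*Step 2: the correspondence is affine.* In Case 2, we may assume by symmetry that $m\le\tilde m$. There is a constant $C_0$ such that

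$$
\|x\|^{\tilde m}\le C_0(1+\|\tilde f(x)\|)\quad\text{for all }x\in\tilde\Sigma.
$$

Otherwise, there would be a sequence in $\tilde\Sigma$ tending to infinity along which $\tilde f(x)/\|x\|^{\tilde m}\to0$. Any limit point in $\tilde X$ would violate (R3).

Consequently, the birational map $\psi:=\tilde f^{-1}\circ f$ from $\Sigma$ to $\tilde\Sigma$ satisfies
$$\|\psi(x)\|\le C_1(1+\|x\|)^{m/\tilde m}$$
on a dense open set. It is not constant. Part 3 of Lemma 5 therefore gives $m=\tilde m$ and extends $\psi$ to an affine map $\mathbb C^q\to\mathbb C^{\tilde q}$.

The prime ideals $I$ and $\tilde I$ are generated in degrees at least two, so neither critical set lies in a hyperplane. Thus the affine extension is unique and onto. In Case 2, exchanging the programs now gives $q=\tilde q$. In both cases, $\psi$ is invertible. Since the programs are real, $\tilde f^{-1}\circ f$ commutes with complex conjugation, and uniqueness shows that $\psi$ is real.

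*Step 3: recovering the polynomials.* Homogenization identifies the polynomials of degree at most $m$ that vanish on $\Sigma$ with the degree-$m$ part of $I$. The maximal minors of $J$ have degree $p(m-1)$, which exceeds $m$ unless $m=p=2$. Outside that case, these polynomials therefore form the $c$-dimensional span of $g_1,\dots,g_c$. If $m=p=2$, they form a space of dimension at least $q-1$, since $I$ has height $q-1$ and is generated by quadrics.

The map $\psi$ identifies this space with its counterpart for $\tilde F$. Since $c,\tilde c\le q-2$, we obtain $c=\tilde c$.

All components of $\tilde f\circ\psi-f$ and $\tilde g\circ\psi$ vanish on $\Sigma$ and have degree at most $m$. Unless $m=p=2$, this gives (2). The matrices are real because the polynomials are real. The matrix $C$ is invertible because the $\tilde g_j$ are linearly independent, by (F1).

*Step 4: two quadratic objectives.* Let $m=p=2$. Let $z(t)$ be the stationary point of $f_1+tf_2$, and put $y(t):=f(z(t))$. Define $\tilde z(t)$ and $\tilde y(t)$ likewise. These rational functions exist by nondegeneracy or (R5), and both $y$ and $\tilde y$ parameterize dense subsets of $\Delta$.

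Stationarity gives $\dot y_1+t\dot y_2=0$, and likewise for $\tilde y$. The tangent line at a general point of $\Delta$ thus determines $t$, so $y=\tilde y$. In particular, the programs have the same stationary value, which by (5) is

$$
y_1(t)+ty_2(t)=b_1+tb_2+\sum_{i=1}^q\frac{th_iv_i^2}{1+th_i}. \tag{7}
$$

The nonzero polynomial $\det(\nabla^2\tilde f_1+t\nabla^2\tilde f_2)$ has degree at most $q$ and vanishes at the $q$ distinct poles $-1/h_i$. These are therefore all its roots. Hence $\nabla^2\tilde f_1$ is invertible, and $\tilde f$ can be put in the form (5) with the same $h_i$.

Comparing residues in (7) gives $\tilde v_i^2=v_i^2$, and then $\tilde b_k=b_k$. After changing signs of coordinates, we obtain an invertible complex affine map $\psi_1$ with $\tilde f\circ\psi_1=f$. It sends $z(t)$ to $\tilde z(t)$, so it equals the real map $\psi$ of Step 2. $\square$

Suppose that $f$ is regular, unconstrained, and strongly convex. The points $(z_s,s)$, $s\in\mathcal S$, are Zariski dense in $W$. Thus $\mathcal E$ and $\mathcal P$ are Zariski dense in $\Sigma$ and $\Delta$, and both have dimension $d-1$. In this setting, finitely many Pareto points suffice.

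**Corollary 1** (finite determination). *Let $f$ be regular, unconstrained, and strongly convex, and put $r:=N-q(q+1)$. For all $(y^{(1)},\dots,y^{(r+1)})\in\mathcal P(f)^{r+1}$ outside a semialgebraic subset of smaller dimension, the following holds. Every strongly convex program of the same format whose Pareto set contains these points is affinely equivalent to $f$.*

*Proof.* After an affine change of variables, any strongly convex $\tilde f$ has $\nabla\tilde f_1(0)=0$, $\nabla^2\tilde f_1(0)$ equal to the identity, and $\nabla^2\tilde f_2(0)$ diagonal. These $q(q+1)$ equations define an affine space of dimension $r$.

If such an $\tilde f$ is not equivalent to $f$, Theorem 1 gives $\dim(\mathcal P(f)\cap\mathcal P(\tilde f))\le d-2$. The tuples lying on some such intersection form a semialgebraic set of dimension at most
$$r+(r+1)(d-2)<(r+1)(d-1).\qquad\square$$

### 3.2 The efficient set

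In this subsection, all programs are unconstrained and strongly convex. We first show that an arc of a bi-objective efficient set determines the Jacobian up to constant matrices. We then apply this fact along the edges of $\mathcal S$.

**Lemma 7.** *Let $f$ and $\tilde f$ have the same format, with $f$ regular, and suppose that $\mathcal E(f)\cap\mathcal E(\tilde f)$ has dimension $d-1$. Then $\tilde I=I$. If in addition $d=2$, and $q\ge3$ or $m=2$, then $\tilde J=AJB$ for invertible real constant matrices $A$ and $B$.*

*Proof.* Some component of $\tilde W^\circ$ projects dominantly to $X$. On it, $d-1$ general linear forms have finitely many common zeros, and at least $\deg X=\delta$ of them. By Lemma 6, $\tilde I$ is prime with zero set $X$. Thus $\tilde I=I$.

Let $d=2$. The kernels of $J$ and $\tilde J$ define rational maps $\lambda,\tilde\lambda:X\dashrightarrow\mathbb P^1$, which are nonconstant by (F3). We claim that $\lambda=B\tilde\lambda$ for an invertible matrix $B$.

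If $m=2$, the weights determine the stationary point rationally. Both maps are then birational, and the claim follows.

If $q\ge3$, Lemma 1 and $I=\tilde I$ give a graded isomorphism $\operatorname{Sym}^{q-2}M\cong\operatorname{Sym}^{q-2}\tilde M$. On the $q-1$ monomial generators, it is given by an invertible constant matrix $G$. At a general point of $X$, the fiber of $\operatorname{Sym}^{q-2}M$ is a line. In that line the generators evaluate, up to a common factor, to
$$\nu(\lambda):=(\lambda_1^{q-2},\lambda_1^{q-3}\lambda_2,\dots,\lambda_2^{q-2})^\intercal.$$
Hence $\nu(\lambda)=G\nu(\tilde\lambda)$ projectively. Since the maps are nonconstant, $G$ preserves the curve $\nu(\mathbb P^1)\cong\mathbb P^1$. It induces an automorphism of $\mathbb P^1$, which proves the claim.

The map $B$ takes infinitely many real points to real points, so we may choose it real. Each row of $\tilde JB^{-1}$ annihilates $\lambda$ on $X$, and therefore represents a torsion element of the $R/I$-module $M$. By Lemma 1, $M$ is maximal Cohen–Macaulay over this domain, so it is torsion-free.

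Each row is thus an $R$-linear combination of the rows of $J$. By degree, the coefficients are constants, and we may take their real parts. This gives $\tilde J=AJB$. Differentiating the first column expresses the invertible matrix $\nabla^2\tilde f_1$ as $A$ times another matrix, so $A$ is invertible. $\square$

**Theorem 2** (rigidity of the efficient set). *Let $q\ge3$ or $m=2$. Let $f$ and $\tilde f$ be unconstrained strongly convex programs of the same format, with $f$ generic. Then $\mathcal E(\tilde f)=\mathcal E(f)$ if and only if the following holds after relabeling the objectives of $\tilde f$.*

1. *For $(m,d)\ne(2,2)$: $\tilde f_k=a_kf_k+\tilde b_k$ for all $k$, with $a_k>0$.*
2. *For $m=d=2$: in real coordinates in which $f$ has the form (5),*

$$
\tilde f_1=\sum_iw_ix_i^2+\tilde b_1,\qquad \tilde f_2=a\sum_iw_ih_i(x_i-v_i)^2+\tilde b_2,\qquad a,w_1,\dots,w_q>0. \tag{8}
$$

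*Proof.* In either family, $\nabla\tilde f_k=a_kA\nabla f_k$ for positive numbers $a_k$ and one invertible matrix $A$. The weighted stationarity equations then show that the efficient sets agree.

For the converse, let $x_k^*$ minimize $f_k$. We impose three conditions on $f$.

(i) The program $f$ and all pairs $(f_k,f_l)$, $k\ne l$, are regular.

(ii) For each $k$, the vectors $\nabla f_l(x_k^*)$, $l\ne k$, are linearly independent.

(iii) If $(m,d)\ne(2,2)$, only scalar matrices $A$ make $A\nabla^2f_k(x)$ symmetric for all $k$ and $x$.

Condition (i) is generic by Lemma 4. Condition (ii) is generic because, at a fixed $x$, the vanishing of one gradient together with dependence of the others has codimension greater than $q$.

Condition (iii) is a maximal-rank condition on a linear system, so one example, convex or not, proves that it is generic. It holds whenever the span of the Hessians contains the identity, a diagonal matrix with distinct entries, and the all-ones matrix. These force $A$ in turn to be symmetric, diagonal, and scalar. If $d\ge3$, use three quadratics. If $m\ge3$, use $f_1=\|x\|^2+(\sum_ix_i)^3$ and $f_2=\sum_i i\,x_i^2$.

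Now suppose that $\mathcal E(\tilde f)=\mathcal E(f)$. Lemma 7 gives $\tilde I=I$. By (ii), (R1), and (F2), $X$ is smooth at $x_k^*$. The matrix $\tilde J$ must also have rank $d-1$ there. Otherwise all its maximal minors would vanish to second order, and the tangent space of $X$ would have dimension $q$.

Near $x_k^*$, the two kernels therefore define maps $\lambda,\tilde\lambda$ from $\Sigma\cap\mathbb R^q$ to real projective space, which contains $\mathcal S$. By (F2), (F3), and strong convexity, both are local diffeomorphisms. Locally,
$$\lambda^{-1}(\mathcal S)=\mathcal E(f)=\tilde\lambda^{-1}(\mathcal S).$$
A local diffeomorphism that preserves $\mathcal S$ maps tangent cones isomorphically, so it takes vertices to vertices and edges to edges. Thus $x_k^*$ minimizes one of the $\tilde f_j$. The points $x_k^*$ are distinct by (ii), so after relabeling, $x_k^*$ minimizes $\tilde f_k$.

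Fix $l\ne k$. Near $x_k^*$, the efficient set of $(f_k,f_l)$ coincides with that of $(\tilde f_k,\tilde f_j)$ for some $j\ne k$. By Lemma 7, these pairs have the same critical curve. This curve contains $x_j^*$, so (ii) forces $j=l$. The same lemma gives
$$[\nabla\tilde f_k\ \ \nabla\tilde f_l]=A[\nabla f_k\ \ \nabla f_l]B.$$
Evaluating at $x_k^*$ and $x_l^*$ shows that $B$ is diagonal.

Hence $\nabla\tilde f_k=A_k\nabla f_k$ for each $k$, where the constant matrices $A_k=\nabla^2\tilde f_k(\nabla^2f_k)^{-1}$ are pairwise proportional. Their eigenvalues are positive, so the ratios are positive. In particular, $A_1\nabla^2f_k(x)$ is always symmetric. In Case 1, (iii) makes $A_1$ scalar. In Case 2, $A_1$ is symmetric and commutes with $\operatorname{diag}(h_i)$, so it is diagonal. Integration completes the proof. $\square$

## 4 Asymptotically exact confidence regions

We now turn to question (c). Let $c=0$ and let $m$ be even. Write $\theta\in\mathbb R^N$ for the coefficients of $f$, and let $\Theta$ be the interior of the set of strongly convex programs. For $m=2$, this is the set of programs with positive definite Hessians.

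Suppose that $\theta^*\in\Theta$ and that estimators satisfy

$$
\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\Omega^{1/2}Z,\qquad \hat\Omega_n\xrightarrow{p}\Omega, \tag{9}
$$

where $Z$ is standard normal and $\Omega,\hat\Omega_n$ are positive definite. Put $\|u\|_n^2:=u^\intercal\hat\Omega_n^{-1}u$. For $\mathcal A\in\{\mathcal E,\mathcal P\}$, define

$$
\mathcal C_n^{\mathcal A}(t):=\{\mathcal A(\theta):\theta\in\Theta,\ n\|\hat\theta_n-\theta\|_n^2\le t\}.
$$

With probability tending to one, the regions of [22] are those given by $m=2$, $\hat\Omega_n=\Omega$, and $t=\chi^2_{N,1-\alpha}$. The appropriate degrees of freedom are

$$
r_{\mathcal P}:=N-q(q+1),\qquad r_{\mathcal E}:=\begin{cases}N-q-3,&m=d=2,\\ N-2d,&\text{otherwise.}\end{cases}
$$

To handle nongeneric parameters, define for each candidate set $\mathcal A_0\in\mathcal A(\Theta)$
$$D_n(\vartheta,\mathcal A_0):=\inf\{\|\vartheta-\theta\|_n^2:\theta\in\Theta,\ \mathcal A(\theta)=\mathcal A_0\}.$$
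Take $Z$ independent of the data. Let $\hat t_n(\mathcal A_0)$ be the $1-\alpha$ quantile, conditional on the data, of
$$\sqrt n\,D_n(\hat\theta_n+n^{-1/4}\hat\Omega_n^{1/2}Z,\mathcal A_0).$$
The resampled region is
$$\hat{\mathcal C}_n^{\mathcal A}:=\big\{\mathcal A_0\in\mathcal A(\Theta):\ nD_n(\hat\theta_n,\mathcal A_0)\le\min\{\hat t_n(\mathcal A_0),\chi^2_{r_{\mathcal A},1-\alpha}\}\big\}.$$

**Theorem 3** (limiting coverage). *Assume (9), and let $t>0$ and $\alpha\in(0,1)$.*

1. *For every $\theta^*\in\Theta$,*
$$\lim_{n\to\infty}P\{\mathcal A(\theta^*)\in\mathcal C_n^{\mathcal A}(t)\}\ge P\{\chi^2_{r_{\mathcal A}}\le t\}.$$
*In particular, the limit strictly exceeds $1-\alpha$ when $t=\chi^2_{N,1-\alpha}$.*
2. *Equality holds for generic $\theta^*\in\Theta$, provided that $q\ge3$ or $m=2$ when $\mathcal A=\mathcal E$. Then $t=\chi^2_{r_{\mathcal A},1-\alpha}$ gives limiting coverage $1-\alpha$.*
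3. *For every $\theta^*\in\Theta$, $P\{\mathcal A(\theta^*)\in\hat{\mathcal C}_n^{\mathcal A}\}\to1-\alpha$.*

*Proof.* Let $f$ be the program with coefficients $\theta^*$. The set
$$\mathcal F:=\{\theta\in\Theta:\mathcal A(\theta)=\mathcal A(\theta^*)\}$$
is semialgebraic. It has empty interior, since translating $x$ moves the compact set $\mathcal E$, and adding constants moves $\mathcal P$. Its tangent cone $K$ at $\theta^*$ is therefore a closed null set. Lemma 3 and (9) give

$$
T_n:=nD_n(\hat\theta_n,\mathcal A(\theta^*))\xrightarrow{d}T:=\operatorname{dist}(Z,\Omega^{-1/2}K)^2.
$$

The variable $T$ is the product of $\|Z\|^2$ and an independent, almost surely positive function of $Z/\|Z\|$. Its distribution function is thus continuous and strictly increasing on $[0,\infty)$. The coverage event lies between $\{T_n<t\}$ and $\{T_n\le t\}$, so its probability tends to $P\{T\le t\}$.

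For Part 1, it suffices to find a linear subspace of dimension $N-r_{\mathcal A}$ in $K$. When $\mathcal A=\mathcal E$, use the families in Theorem 2. They preserve the efficient set without any genericity assumption, and they are smooth manifolds through $f$ of dimensions $2d$ and $q+3$.

When $\mathcal A=\mathcal P$, choose affine coordinates $x=(x',x'')\in\mathbb R^{q-j}\times\mathbb R^j$ in which the affine hull of $\mathcal E$ is $\{x''=0\}$. Adding small quadratic forms $\rho_k(x'')$ to the objectives changes neither $z_s$ nor $f(z_s)$. Hence $(f+\rho)\circ\psi\in\mathcal F$ for small $\rho$ and affine $\psi$ near the identity. It follows that $K$ contains the image of the linear map

$$
(\zeta,\rho)\longmapsto(\nabla f_k^\intercal\zeta+\rho_k)_{k=1}^d, \tag{10}
$$

where $\zeta$ ranges over affine vector fields. The domain has dimension $q(q+1)+dj(j+1)/2$.

Suppose that $(\zeta,\rho)$ is in the kernel. Weight the components of (10) by $s$ and differentiate at $z_s$. This gives $\nabla^2(s^\intercal f)(z_s)\zeta(z_s)=0$, so $\zeta$ vanishes on $\mathcal E$. Thus $\zeta=(A_1x'',A_2x'')$, with $A_2$ of size $j\times j$.

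If $A_2=0$, the terms of first order in $x''$ give $A_1^\intercal\nabla_{x'}f_1(x',0)=0$ for all $x'$. Strong convexity forces $A_1=0$, and then $\rho=0$. The kernel therefore has dimension at most $j^2\le dj(j+1)/2$. The image has dimension at least $q(q+1)$, proving Part 1.

For Part 2 with $\mathcal A=\mathcal P$, Theorem 1 shows that $\mathcal F$ is the orbit of $f$ under the affine group. A semialgebraic orbit is a submanifold near one of its points, and hence near all of them. Its dimension is at most $q(q+1)$, and the argument above gives equality.

With $\mathcal A=\mathcal E$, Theorem 2 shows that $\mathcal F$ coincides near $f$ with the corresponding smooth family. Relabeled copies stay away from $f$, because the individual minimizers are distinct and vary continuously. In both cases $K$ is a linear space of codimension $r_{\mathcal A}$, so $T\sim\chi^2_{r_{\mathcal A}}$.

For Part 3, note that $n^{1/4}(\hat\theta_n-\theta^*)\to0$ in probability. By Lemma 3 with $\epsilon=n^{-1/4}$, the conditional law defining $\hat t_n(\mathcal A(\theta^*))$ converges weakly, in probability, to the law of $T$. Hence $\hat t_n(\mathcal A(\theta^*))$ converges in probability to the $1-\alpha$ quantile $t^*$ of $T$. Part 1 gives $t^*\le\chi^2_{r_{\mathcal A},1-\alpha}$. By Slutsky's theorem, the coverage tends to $P\{T\le t^*\}=1-\alpha$. $\square$

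**Remark 1.** The regions of [22] remain valid, but the equalities in their Theorem 5 must be replaced by strict inequalities. This is also so if their elements are read as functions of $s$: additive constants leave $s\mapsto z_s$ unchanged, and affine changes of variables leave $s\mapsto f(z_s)$ unchanged.

## 5 Illustrative example

For two unconstrained quadratic objectives, all our genericity conditions reduce to (R5). Indeed, in the form (5), the equations of $W$ are
$$(s_1+s_2h_i)x_i=s_2h_iv_ix_0,\qquad i=1,\dots,q.$$
They have rank $q$ for every $[s]$, so $W\cong\mathbb P^1$. On this curve, $x_0=\prod_i(s_1+s_2h_i)$ has simple zeros, at which $x$ is a coordinate vector. This gives (R1) and (R3). The matrix $J$ never vanishes, which gives (R2). The tangent-line argument in Step 4 of Theorem 1 gives (R4), and $v\ne0$ gives condition (ii) in the proof of Theorem 2.

The least squares example in [22, Section 5] has $q=d=m=2$ and quadratic coefficient matrices

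$$
\mathsf H_1=\begin{bmatrix}7.06&4.50\\4.50&6.79\end{bmatrix},\qquad \mathsf H_2=\begin{bmatrix}5.02&2.27\\2.27&1.19\end{bmatrix}.
$$

The eigenvalues of $\mathsf H_1^{-1}\mathsf H_2$ are approximately $0.758$ and $0.039$. The difference $x_2^*-x_1^*\approx(1.795,7.681)^\intercal$ is not an eigenvector. Thus (R5) holds.

There are $N=12$ coefficients, but the Pareto set encodes exactly the six numbers $b_1,b_2,h_1,h_2,v_1^2,v_2^2$ in (7), up to the order of the two terms in the sum. At nominal level 95%, Theorem 3 gives the following values.

| Target | Degrees of freedom | Limiting coverage with $\chi^2_{12,.95}=21.03$ | Threshold for 95% |
|---|---|---|---|
| Efficient set | 7 | 99.63% | 14.07 |
| Pareto set | 6 | 99.82% | 12.59 |

The coverage experiment in [22] checks whether the ellipsoid contains the true coefficients, so its results are consistent with this table.

## 6 Concluding remarks

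For generic polynomial programs with $d+c\le q$, any $(d-1)$-dimensional piece of the Pareto set carries all the information in the program except the choices in (2). Inference on the Pareto set is therefore inference on the program modulo affine equivalence. In the unconstrained strongly convex case, this determines the calibration of shape-preserving confidence regions.

Our results leave open programs with unequal degrees or $d+c>q$, and rigidity of the efficient set when $q=d=2$ and $m>2$. They also do not address how well conditioned the reconstruction is when the observed piece is small.

## References

[1] J. d'Almeida. Courbe de ramification de la projection sur $\mathbb P^2$ d'une surface de $\mathbb P^3$. *Duke Mathematical Journal*, 65:229–233, 1992.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] T. C. Y. Chan and T. Lee. Trade-off preservation in inverse multi-objective convex optimization. arXiv:1706.06926, 2017.

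[4] H. Chernoff. On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25:573–578, 1954.

[5] C. Dong and B. Zeng. Inferring parameters through inverse multiobjective optimization. arXiv:1808.00935, 2018.

[6] M. Drton. Likelihood ratio tests and singularities. *Annals of Statistics*, 37:979–1012, 2009.

[7] L. Dümbgen. On nondifferentiable functions and the bootstrap. *Probability Theory and Related Fields*, 95:125–140, 1993.

[8] A. du Plessis, T. Gaffney, and L. Wilson. Map-germs determined by their discriminants. In *Stratifications, Singularities and Differential Equations I*. Hermann, 1997.

[9] M. Ehrgott. *Multicriteria Optimization*. Springer, second edition, 2005.

[10] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[11] D. Faenzi and M. L. Fania. On the Hilbert scheme of varieties defined by maximal minors. arXiv:1012.4692, 2010.

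[12] M. Farnik, Z. Jelonek, and M. A. S. Ruas. Whitney theorem for complex polynomial mappings. arXiv:1703.09683, 2017.

[13] J.-C. Faugère, M. Safey El Din, and P.-J. Spaenlehauer. Critical points and Gröbner bases: the unmixed case. arXiv:1202.0179, 2012.

[14] D. A. Forsyth. Recognizing algebraic surfaces from their outlines. In *Proceedings of the Fourth International Conference on Computer Vision*, 1993.

[15] W. Fulton. *Intersection Theory*. Springer, second edition, 1998.

[16] M. Gallet, N. Lubbes, J. Schicho, and J. Vršek. Reconstruction of surfaces with ordinary singularities from their silhouettes. arXiv:1810.05559, 2018.

[17] B. Gebken and S. Peitz. Inverse multiobjective optimization: Inferring decision criteria from data. arXiv:1901.06141, 2019.

[18] E. Hoxhaj and J. Schicho. How to reconstruct a planar map from its branching curve. arXiv:2307.09185, 2023.

[19] S. R. Hunter and R. Pasupathy. Central limit theorems for constructing confidence regions in strictly convex multi-objective simulation optimization. In *Proceedings of the 2022 Winter Simulation Conference*, pages 3015–3026, 2022.

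[20] R. E. Kalman. Mathematical description of linear dynamical systems. *SIAM Journal on Control*, 1:152–192, 1963.

[21] Vik. S. Kulikov. On Chisini's conjecture. *Izvestiya: Mathematics*, 63:1139–1170, 1999.

[22] Z. Liu, S. R. Hunter, N. Kong, and R. Pasupathy. Uncertainty quantification for multiobjective stochastic convex quadratic programs. Optimization Online preprint, version of March 12, 2024.

[23] J. Nie and K. Ranestad. Algebraic degree of polynomial optimization. arXiv:0802.1233, 2008.

[24] J. Nie and Z. Yang. The multi-objective polynomial optimization. *Mathematics of Operations Research*, 49(4), 2024.

[25] C. Toure, A. Auger, D. Brockhoff, and N. Hansen. On bi-objective convex-quadratic problems. In *Evolutionary Multi-Criterion Optimization*, pages 3–14. Springer, 2019.

[26] H. van Rooij, C. Vermeersch, M. Deferme, and B. De Moor. Computing the Pareto front by polynomial elimination, with an application from system identification. arXiv:2604.02806, 2026.
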